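# Detecting a Fixed Number of Critical Cliques on Graphs: An Approximation Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the removal of at most $b$ cliques from a graph so as to minimize either the size of the largest remaining component or the number of connected node pairs. Walteros, Veremyev, Pardalos, and Pasiliao proved this problem NP-hard and inapproximable by a reduction that requires $b\ge 3$. We prove NP-hardness for every fixed $b\ge1$, and show that the budgets $1$, $2$, and at least $3$ behave differently. For one clique, we give polynomial-time algorithms with ratios $2$ and $4$ for the two measures. By the recently announced factor-two hardness of vertex cover, both constants are optimal unless P=NP. For two cliques and an optimal value $r\ge 1$, we find a solution of value $O(r^2\log^2(r+1))$ in polynomial time, and one of value $O(r^2)$ in fixed-parameter time with parameter $r$. Unless FPT=W[1], no fixed-parameter algorithm improves on $r^2$ by a computable factor that increases to infinity. For three or more cliques, no bound in terms of $r$ is attainable in polynomial time unless P=NP.

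**Keywords** critical cliques; network interdiction; approximation algorithms; parameterized complexity; clique separators; odd cycle transversal.

## 1 Introduction and Motivation

Let $G=(V,E)$ be a simple graph with $n\ge1$ nodes, and let $\overline G$ be its complement. For $X\subseteq V$, we write $G[X]$ for the subgraph induced by $X$, $G-X$ for $G[V\setminus X]$, and $\mathcal N_G(X)$ for the set of nodes outside $X$ with a neighbor in $X$. The set $\mathcal N_G[v]$ consists of $v$ and its neighbors. Cliques and connected components are identified with their node sets, and the empty set counts as a clique. A *node cover* (vertex cover) is a node set that meets every edge. An *odd cycle transversal* is a node set whose removal leaves a bipartite graph.

This paper concerns the critical clique detection problem (CCP), in which at most $b$ cliques are removed from $G$ to make the residual graph as disconnected as possible. The problem was studied by Walteros and Pardalos [22]. The closest work to ours is that of Walteros, Veremyev, Pardalos, and Pasiliao [23], whose Theorem 1 states that CCP is NP-complete for both measures considered here. They also observe that no approximation factor is achievable unless P=NP. Their reduction turns a coloring with $b$ colors into a solution with $b$ cliques, so it gives no information for $b=1$ or $b=2$. We know of no later work that classifies these budgets.

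More is known about related problems. The removal of individual nodes has been examined from the approximation [17] and parameterized [13, 16] viewpoints, and the removal of a connected set is treated in [14]. A separator consisting of one clique [21, 24] or of two cliques [3] can be found in polynomial time, and so can a separator with no three independent nodes [4]. These algorithms do not control the sizes of the resulting components. The sparse-dense partition theorem of Feder, Hell, Klein, and Motwani [7] does apply when $b\le2$, but it gives polynomial time only if the component sizes are bounded by a constant.

We strengthen Theorem 1 of [23] to a classification of all fixed budgets. The results are as follows: (1) CCP is NP-complete for every fixed $b\ge1$. (2) For one clique, it is fixed-parameter tractable in the objective value and approximable within $2$ or $4$, depending on the measure. A better constant would beat the factor $2$ for node cover. (3) For two cliques, a polynomial-time algorithm returns a value at most quadratic in the optimum, up to logarithmic factors. A fixed-parameter algorithm removes those factors. (4) This quadratic loss is necessary unless FPT=W[1].

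## 2 Problem Definition

A set $X\subseteq V$ is *$b$-feasible* if it is a union of at most $b$ cliques. In particular, $X$ is $2$-feasible exactly when $\overline G[X]$ is bipartite, and the two cliques are then easy to find. This is the cardinality version of the model in [23], where every clique has unit cost. We use its two measures.

**Size of the largest component (LC):** $\mathrm{LC}(G-X)$ is the maximum of $|C|$ over the components $C$ of $G-X$, or zero if $X=V$.

**Number of connected node pairs (CNP):** $\mathrm{CNP}(G-X)$ is the sum of $\binom{|C|}{2}$ over these components.

Given $b$ and $f\in\{\mathrm{LC},\mathrm{CNP}\}$, let $\mathrm{opt}$ be the minimum of $f(G-X)$ over all $b$-feasible sets $X$.

**Problem 1** ***Critical Clique Detection with Fixed Budget (CCP$_b$)***

INSTANCE: A graph $G$ and an integer $r\ge0$.
QUESTION: Is $\mathrm{opt}\le r$?

This problem belongs to NP. Throughout, $\rho$ denotes the largest component size compatible with $r$. Thus $\rho=r$ for LC, while for CNP it is the largest integer with $\binom\rho2\le r$. In the latter case,

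$$\rho^2\le 2\rho(\rho-1)\le4r\qquad\text{whenever } r\ge1. \tag{1}$$

An algorithm has *guarantee* $g$ if, given $G$ and an integer $r\ge\max\{1,\mathrm{opt}\}$, it returns at most $b$ cliques whose removal leaves a value of at most $g(r)$. It has *ratio* $\alpha$ if, given only $G$, it attains a value of at most $\alpha\cdot\mathrm{opt}$. It runs in *FPT time* if its running time is $T(r)n^{O(1)}$ for a computable function $T$. We refer to [5] for parameterized complexity.

## 3 Computational Complexity

Table 1 summarizes the classification.

Table 1: Complexity of CCP$_b$. The problem is NP-complete in every row.

| Budget | Exact solution, parameter $r$ | Polynomial-time guarantee (LC; CNP) | Limit on the guarantee |
|---|---|---|---|
| $b=1$ | FPT | $2r$; $4r$ | constants optimal unless P=NP, by [19] |
| $b=2$ | polynomial for fixed $r$, W[1]-hard | $O(r^2\log(r+1))$; $O(r^2\log^2(r+1))$ | order $r^2$ is attained in FPT time, and is optimal unless FPT=W[1] |
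| $b\ge3$ | NP-complete for fixed $r$ | none unless P=NP | none even in FPT time unless P=NP |

### 3.1 Complexity of Detecting One Critical Clique

**Theorem 1** *Let $b=1$.*

*(a) For both measures, CCP$_1$ is NP-complete and can be solved in $2^\rho n^{O(1)}$ time.*

*(b) There are polynomial-time algorithms with ratio $2$ for LC and ratio $4$ for CNP.*

*(c) A polynomial-time algorithm with a smaller constant ratio for either measure would approximate minimum node cover within a constant smaller than $2$.*

The proof, given in Appendix A, reduces the problem to node cover and back. A recent preprint [19] proves that approximating minimum node cover within any fixed factor below $2$ is NP-hard. This was previously known under the Unique Games Conjecture [15]. We use [19] only to conclude from part (c) that the two ratios are optimal.

### 3.2 Complexity of Detecting Two Critical Cliques

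**Theorem 2** *Let $b=2$.*

*(a) For both measures, CCP$_2$ can be solved in $n^{10\rho+O(1)}$ time.*

*(b) For both measures, guarantee $O(r^2)$ is attainable in $2^{O(\rho)}n^{O(1)}$ time.*

*(c) Guarantees $O(r^2\log(r+1))$ for LC and $O(r^2\log^2(r+1))$ for CNP are attainable in polynomial time. So are the ratios $O(\sqrt{n\log n})$ and $O(n\log n)$, respectively.*

The algorithms are described in Section 4 and analyzed in Appendix A. Part (a) is included for completeness, since a bound of this form also follows from [7].

### 3.3 Inapproximability Results

The next theorem matches Theorem 2(b).

**Theorem 3** *Let $b=2$. The following statements hold for both measures.*

*(a) CCP$_2$ is NP-complete. Unless P=NP, no polynomial-time algorithm has ratio $2^{(\log n)^{1-\varepsilon}}$ for any fixed $\varepsilon\in(0,1)$.*

*(b) Let $\gamma$ be a computable, nondecreasing, unbounded function with positive rational values. It is W[1]-hard, with parameter $r$, to distinguish $\mathrm{opt}\le r$ from $\mathrm{opt}>r+r^2/\gamma(r)$.*

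In particular, CCP$_2$ is W[1]-hard, and no guarantee $O(r^{2-\varepsilon})$ is attainable in FPT time unless FPT=W[1]. The proof, also in Appendix A, encodes a monotone Boolean formula in a graph.

The remaining budgets require only a padded form of the coloring argument in [23].

**Remark 1** Fix $b\ge3$, and let $G$ be the complement of $t\ge2$ disjoint copies of a graph $\Gamma$. If $\Gamma$ is $b$-colorable, then $\mathrm{opt}=0$. Otherwise, every $b$-feasible set spares a node of each copy. The residual graph is then connected, and both measures are at least $t-1$. Since $b$-colorability is NP-complete [8], taking $t=r+2$ shows that CCP$_b$ is NP-complete for each fixed $r$. Taking $r=1$ and $t>g(1)+1$ shows that no guarantee $g$ is attainable in FPT time unless P=NP.

## 4 Solution Strategy

The propositions of this section are proved in Appendix A.

### 4.1 Reducing One Clique to Node Cover

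Call $A\subseteq V$ a *piece* if it has the following properties:

- (P1) $G[A\setminus K]$ is connected or has no nodes, for every clique $K\subseteq A$.
- (P2) $\mathcal N_G(C)$ is a clique for every component $C$ of $G-A$.

We need the following form of the clique separator decomposition of Whitesides [24] and Tarjan [21].

**Proposition 1** *One can compute in polynomial time at most $n^2$ pieces such that every clique lies in one of them.*

Fix a piece $A$. Its *items* are the singletons $\{a\}$ with $a\in A$ and the components of $G-A$. The *base* of an item $I$ is $\beta(I)=I$ in the first case and $\beta(I)=\mathcal N_G(I)$ in the second. Every base is a clique in $A$.

The conflict graph $H_A$ has a node of weight $|I|$ for each item $I$. Two items are adjacent when the union of their bases is not a clique. For a set $U$ of items, let $\|U\|$ be its total weight, and define

$$c_{\mathrm{LC}}(U)=\max\{\|U\|,\mathrm{LC}(G-A)\},\qquad c_{\mathrm{CNP}}(U)=\binom{\|U\|}{2}+\sum_{I\notin U}\binom{|I|}{2}. \tag{2}$$

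Neither function decreases when an item is added to $U$.

**Proposition 2** *Let $A$ be a piece and let $f$ be either measure.*

*(a) For every clique $K\subseteq A$, the set $U(K)=\{I:\beta(I)\not\subseteq K\}$ is a node cover of $H_A$, and $f(G-K)=c_f(U(K))$.*

*(b) For every node cover $U$ of $H_A$, the set $K=\bigcup_{I\notin U}\beta(I)$ is a clique, and $f(G-K)\le c_f(U)$.*

### 4.2 Enclosing Two Cliques

For $b=2$, we first find a set that contains the unknown solution and few other nodes. As in the clique versus stable set protocol of Yannakakis [25], we use the fact that a clique lies in the closed neighborhood of any of its nodes. The difficulty is to recognize neighborhoods that contain few *surviving* nodes without knowing the solution. Packings of independent triples provide such a test.

For each node $v$, greedily choose an inclusion-maximal collection of disjoint independent triples in $G[\mathcal N_G[v]]$, and let $\nu(v)$ be its size. Set

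$$D=\{v:\nu(v)>\rho\},\qquad \mathcal Z=\Big\{D\cup\bigcup_{v\in S}\mathcal N_G[v]\;:\;S\subseteq V\setminus D,\ |S|\le2\Big\}. \tag{3}$$

The family $\mathcal Z$ has $O(n^2)$ members and can be computed in polynomial time.

**Proposition 3** *If $X$ is $2$-feasible and $\mathrm{LC}(G-X)\le\rho$, then some $Z\in\mathcal Z$ satisfies $X\subseteq Z$ and $|Z\setminus X|\le10\rho$.*

### 4.3 Restoring Feasibility

The set $Z$ need not be $2$-feasible, so some of its nodes must be returned to the graph. For $y\in Z$, let $w_Z(y)$ be one plus the total size of the components of $G-Z$ that contain a neighbor of $y$. We only return nodes of $L_Z=\{y\in Z:w_Z(y)\le\rho\}$.

**Proposition 4** *Let $X$ and $Z$ be as in Proposition 3. Then $Z\setminus X$ is an odd cycle transversal of $\overline G[Z]$ contained in $L_Z$. Moreover, for every odd cycle transversal $Y\subseteq L_Z$ of $\overline G[Z]$, the set $X'=Z\setminus Y$ is $2$-feasible and*

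$$\mathrm{LC}(G-X')\le\rho\max\{1,|Y|\},\qquad \mathrm{CNP}(G-X')\le \mathrm{CNP}(G-X)+\binom{\rho|Y|}{2}. \tag{4}$$

A suitable transversal is found with standard tools: the algorithm of Reed, Smith, and Vetta [20], and region growing as in Garg, Vazirani, and Yannakakis [9]. We give a proof because we need a restricted set of removable nodes and a bound independent of $n$.

**Proposition 5** *Let $H$ be a graph with at most $n$ nodes, let $L\subseteq V(H)$, and let $k\ge1$. If $L$ contains an odd cycle transversal of size at most $k$, then one can find an odd cycle transversal inside $L$ (a) of size at most $k$ in $2^{O(k)}n^{O(1)}$ time, and (b) of size at most $4k\ln(4k)$ in polynomial time.*

**Algorithm 1** A procedure for detecting two critical cliques.

Input: A graph $G$, a measure $f$, and an integer $r\ge1$.
Output: A $2$-feasible set $X'$.

1. Compute $\rho$ and the family $\mathcal Z$ in (3). Set $X'\leftarrow\emptyset$.
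2. For each $Z\in\mathcal Z$:
   - Apply Proposition 5 with $H=\overline G[Z]$, $L=L_Z$, and $k=10\rho$.
   - If a transversal $Y$ is returned and $f(G-(Z\setminus Y))<f(G-X')$, set $X'\leftarrow Z\setminus Y$.
3. Return $X'$.

## 5 Concluding Remarks

We classified the cardinality version of CCP for every fixed budget. Under the assumptions in Table 1, the best guarantee is linear for one clique and quadratic for two (up to logarithmic factors in polynomial time), while none exists for three or more.

Three questions remain for $b=2$. We do not know whether the logarithmic factors in Theorem 2(c) are necessary. We do not know whether P$\ne$NP alone excludes a polynomial-time guarantee of $O(r^{2-\varepsilon})$. Finally, when the ratio is measured in terms of $n$, Theorems 2(c) and 3(a) leave a gap.

## References

[1] R. Bar-Yehuda and S. Even, A linear-time approximation algorithm for the weighted vertex cover problem, J Algorithms 2 (1981), 198–203.

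[2] S.R. Blackburn and P.R. Wild, Optimal linear perfect hash families, J Combin Theory Ser A 83 (1998), 233–250.

[3] K. Cameron, E.M. Eschen, C.T. Hoàng, and R. Sritharan, The complexity of the list partition problem for graphs, SIAM J Discr Math 21 (2008), 900–929.

[4] M. Chudnovsky and I. Maier, Finding non-bisimplicial and triad-free minimal separators, arXiv:2610.19093, 2026.

[5] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, Parameterized algorithms, Springer, 2015.

[6] I. Dinur and S. Safra, On the hardness of approximating label-cover, Inform Process Lett 89 (2004), 247–254.

[7] T. Feder, P. Hell, S. Klein, and R. Motwani, List partitions, SIAM J Discr Math 16 (2003), 449–478.

[8] M.R. Garey and D.S. Johnson, Computers and intractability, W.H. Freeman, 1979.

[9] N. Garg, V.V. Vazirani, and M. Yannakakis, Approximate max-flow min-(multi)cut theorems and their applications, SIAM J Comput 25 (1996), 235–251.

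[10] M. Grötschel, L. Lovász, and A. Schrijver, Geometric algorithms and combinatorial optimization, Springer, 1988.

[11] V. Guruswami and S. Kopparty, Explicit subspace designs, Combinatorica 36 (2016), 161–185.

[12] V. Guruswami, B. Lin, X. Ren, and X. Zheng, On the approximability of parameterized minimum monotone satisfying assignment, arXiv:2607.06852, 2026.

[13] D. Hermelin, M. Kaspi, C. Komusiewicz, and B. Navon, Parameterized complexity of critical node cuts, Theoret Comput Sci 651 (2016), 62–75.

[14] P. Hosteins, R. Scatamacchia, A. Grosso, and R. Aringhieri, The connected critical node problem, Theoret Comput Sci 923 (2022), 235–255.

[15] S. Khot and O. Regev, Vertex cover might be hard to approximate to within $2-\varepsilon$, J Comput System Sci 74 (2008), 335–349.

[16] D. Knop, N. Melissinos, and M. Vasilakis, Parameterized critical node cut revisited, Proc SWAT 2026, LIPIcs 370, Article 25.

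[17] E. Lee, Partitioning a graph into small pieces with applications to path transversal, Math Program 177 (2019), 1–19.

[18] D. Marx, Completely inapproximable monotone and antimonotone parameterized problems, J Comput System Sci 79 (2013), 144–151.

[19] OpenAI, The factor-two hardness threshold for vertex cover, preprint, github.com/openai/math, September 2026.

[20] B. Reed, K. Smith, and A. Vetta, Finding odd cycle transversals, Oper Res Lett 32 (2004), 299–301.

[21] R.E. Tarjan, Decomposition by clique separators, Discr Math 55 (1985), 221–232.

[22] J.L. Walteros and P.M. Pardalos, "A decomposition approach for solving critical clique detection problems," Experimental algorithms, Springer, 2012, LNCS 7276, pp. 393–404.

[23] J.L. Walteros, A. Veremyev, P.M. Pardalos, and E.L. Pasiliao, Detecting critical node structures on graphs: A mathematical programming approach, Networks 73 (2019), 48–88.

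[24] S.H. Whitesides, An algorithm for finding clique cut-sets, Inform Process Lett 12 (1981), 31–32.

[25] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J Comput System Sci 43 (1991), 441–466.

[26] P. Zhang, J.-Y. Cai, L. Tang, and W. Zhao, Approximation and hardness results for label cut and related problems, J Combinatorial Optim 21 (2011), 192–208.

## Appendix

## A Mathematical Proofs

### A.1 One clique

**Proof of Proposition 1.** Start with the family $\{V\}$, whose only member satisfies (P2). A clique whose removal disconnects a graph can be found in polynomial time, if one exists [24]. Hence, if a member $A$ violates (P1), we obtain a partition $A=A'\cup K\cup A''$, where $K$ is a possibly empty clique, $A'$ and $A''$ are nonempty, and no edge joins $A'$ to $A''$. Replace $A$ by $A'\cup K$ and $A''\cup K$. Every clique in $A$ lies in one of these sets.

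We check (P2) for $A'\cup K$; the other set is symmetric. Let $B$ be the union of $A''$ and the components of $G-A$ with a neighbor in $A''$. The neighborhood of such a component is a clique, so it avoids $A'$. Thus $\mathcal N_G(B)\subseteq K$. Each component of $G-(A'\cup K)$ is therefore either a component of $G[B]$, with neighborhood inside $K$, or an unchanged component of $G-A$.

Let $q(A)$ be one plus the number of nonadjacent pairs in $A$. Since $K$ is a clique and $A',A''$ are nonempty, $q(A'\cup K)+q(A''\cup K)\le q(A)$. The process therefore ends after fewer than $q(V)\le n^2$ replacements. $\square$

**Proof of Proposition 2.** (a) Two items outside $U(K)$ have their bases in $K$, so they are nonadjacent in $H_A$.

The items of $U(K)$ that lie in $A$ make up $A\setminus K$, which is connected or empty by (P1). A component of $G-A$ belongs to $U(K)$ exactly when it has a neighbor in $A\setminus K$. Consequently, the components of $G-K$ are the union of the items in $U(K)$, if there are any, and the components of $G-A$ outside $U(K)$. This gives both formulas in (2). Indeed, singletons contribute nothing to the sum, and a component of $G-A$ in $U(K)$ has size at most $\|U(K)\|$.

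(b) Any two nodes of $K$ lie in one base or in the bases of two nonadjacent items. Hence $K$ is a clique. Also $U(K)\subseteq U$, so (a) and the monotonicity of $c_f$ give the bound. $\square$

**Proof of Theorem 1.** We begin with the exact algorithm. Suppose that $f(G-K)\le r$ for a clique $K$, and take a piece $A\supseteq K$ from Proposition 1. Then $\|U(K)\|\le\rho$, so $U(K)$ has at most $\rho$ items. Branching on the two ends of an uncovered edge of $H_A$, to depth at most $\rho$, lists at most $2^\rho$ node covers. One of them is contained in $U(K)$, and Proposition 2(b) turns it into a solution of value at most $r$. Trying all pieces takes $2^\rho n^{O(1)}$ time.

For (b), recall that a node cover of at most twice the minimum weight can be found in polynomial time [1]. For every piece $A$ and item $I$, let $U_I$ consist of $I$ and such a cover of $H_A-I$. If $H_A$ has no edges, consider the empty cover as well. Convert all these covers into cliques and return the best one.

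Let $K$ be an optimal clique, $A\supseteq K$ one of the pieces, and $U^*=U(K)$. If $U^*=\emptyset$, the empty cover gives an optimal solution. Otherwise, let $I$ be a heaviest item of $U^*$, and put $s=\|U^*\|$ and $t=|I|$. Then

$$\|U_I\|\le t+2(s-t)=2s-t,$$

which proves the ratio $2$ for LC. The items of $U^*\setminus U_I$ have total weight at most $s-t$, and each weighs at most $t$. Hence

$$c_{\mathrm{CNP}}(U_I)\le\binom{2s-t}{2}+\frac{(s-t)(t-1)}2+\sum_{J\notin U^*}\binom{|J|}{2}.$$

The first two terms add up to $4\binom s2+\frac12(s+2t-3st)$. This is at most $4\binom s2$, because $s,t\ge1$. Thus $c_{\mathrm{CNP}}(U_I)\le4c_{\mathrm{CNP}}(U^*)=4\,\mathrm{opt}$.

For the hardness statements, let $\Gamma$ be a graph with minimum node cover size $\tau\ge1$. Let $G$ be the complement of two disjoint copies of $\Gamma$. A set $K$ is a clique of $G$ exactly when $V\setminus K$ contains a node cover of each copy. In that case $G-K$ meets both copies and is connected. The optimal values are therefore $2\tau$ for LC and $\binom{2\tau}2$ for CNP. This proves NP-hardness, since node cover is NP-hard [8].

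A clique that leaves $s\ge2\tau$ nodes yields a node cover of $\Gamma$ of size at most $s/2$. Moreover, $\binom s2/\binom{2\tau}2\ge(s/(2\tau))^2$. A ratio $\alpha$ for LC thus gives ratio $\alpha$ for node cover, and a ratio $\alpha$ for CNP gives ratio $\sqrt\alpha$. This proves (c). $\square$

### A.2 Algorithms for two cliques

**Proof of Proposition 3.** Write $X=K_1\cup K_2$ with $K_1,K_2$ cliques, and let $R=V\setminus X$. Every independent triple contains a node of $R$, so $\nu(v)\le|\mathcal N_G[v]\cap R|$. If $v\in R$, this intersection lies in the component of $v$ in $G-X$, and thus $\nu(v)\le\rho$. It follows that $D\subseteq X$.

Now take any $v\notin D$. The chosen triples cover at most $3\rho$ nodes of $\mathcal N_G[v]$. By maximality, the uncovered nodes contain no independent triple, so they meet at most two components of $G-X$. Therefore

$$|\mathcal N_G[v]\cap R|\le3\rho+2\rho=5\rho. \tag{5}$$

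For each $i$ with $K_i\not\subseteq D$, put a node of $K_i\setminus D$ into $S$. Its closed neighborhood contains $K_i$. The resulting set $Z$ in (3) contains $X$. By (5) and $D\subseteq X$, it has at most $10\rho$ nodes in $R$. $\square$

**Proof of Proposition 4.** The set $Z\setminus X$ is a transversal because $\overline G[X]$ is bipartite. If $y\in Z\setminus X$, then $y$ and the components of $G-Z$ adjacent to it form a connected set disjoint from $X$. Hence $w_Z(y)\le\rho$.

For the second statement, $\overline G[X']$ is bipartite by the choice of $Y$. The components of $G-X'$ that meet $Y$ together have at most $\sum_{y\in Y}w_Z(y)\le\rho|Y|$ nodes. Every other component is a component of $G-Z$, which is an induced subgraph of $G-X$. Both bounds in (4) follow. $\square$

**Proof of Proposition 5.** (a) Replace every node outside $L$ by $k+1$ pairwise nonadjacent copies that inherit its adjacencies. The promised transversal remains a transversal. The algorithm of [20] finds a transversal $Y'$ of size at most $k$ in $2^{O(k)}n^{O(1)}$ time. Since $Y'$ misses a copy of each replaced node, $Y'\cap L$ is a transversal of $H$.

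(b) Write $x(S)=\sum_{v\in S}x_v$, and consider the linear program

$$\min\{x(V(H)):\ x\ge0,\ \ x_v=0\text{ for }v\notin L,\ \ x(V(C))\ge1\text{ for every odd cycle }C\}.$$

An odd cycle of minimum weight can be found by shortest path computations in the bipartite double cover of $H$. The ellipsoid method [10] therefore gives an optimal solution $x$ in polynomial time, and $x(V(H))\le k$.

Start with $H'=H$ and $Y=\emptyset$. While $H'$ has an odd cycle, choose a node $u$ on it. For $v$ in the component of $u$, let $d(v)$ be the minimum weight of a path from $u$ to $v$ in $H'$, counting both ends. For $0\le t<1/2$, define

$$B_t=\{v:d(v)\le t\},\qquad S_t=\{v:d(v)-x_v\le t<d(v)\}.$$

Nodes of $S_t$ have positive weight, so $S_t\subseteq L$. Also $\mathcal N_{H'}(B_t)\subseteq S_t$.

If $B_t$ is nonempty, a shortest path tree rooted at $u$ restricts to a spanning tree of $H'[B_t]$. An edge between nodes of equal depth parity in this tree would close an odd cycle of weight at most $2t<1$. Thus $H'[B_t]$ is bipartite. Furthermore, $S_t\ne\emptyset$. Indeed, $u\in B_t\cup S_t$, so otherwise $B_t$ would contain the whole component of $u$, which is not bipartite.

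Let $\phi(t)=\int_0^t|S_\theta|\,d\theta$, a continuous piecewise linear function. A node $v$ contributes at most $x_v$ to $\phi(t)$, and it contributes only if $v\in B_t\cup S_t$. Hence

$$\phi(t)\le x(B_t\cup S_t),\qquad \phi(1/4)\ge1/4,\qquad \phi(1/2)\le k.$$

If $|S_t|>4\ln(4k)\,\phi(t)$ held throughout $[1/4,1/2)$, integrating $\phi'/\phi$ would give $\phi(1/2)>k$. Some $t$ therefore satisfies

$$|S_t|\le4\ln(4k)\,x(B_t\cup S_t). \tag{6}$$

There are $O(n)$ distinct pairs $(B_t,S_t)$. Choose one that minimizes $|S_t|/x(B_t\cup S_t)$, add $S_t$ to $Y$, and delete $B_t\cup S_t$ from $H'$.

At termination, $H-Y$ consists of the chosen sets $B_t$ and the final graph $H'$. These parts are bipartite and have no edges between them. The deleted sets are disjoint, so (6) gives $|Y|\le4k\ln(4k)$. $\square$

**Proof of Theorem 2.** For (a), test the feasibility and value of $Z\setminus Y$ for every $Z\in\mathcal Z$ and every $Y\subseteq Z$ with $|Y|\le10\rho$. By Proposition 3, every solution of value at most $r$ is among these sets.

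For (b) and (c), let $X$ have value at most $r$, where $r\ge1$. Consider the iteration of Algorithm 1 for the set $Z$ given by Proposition 3. By Proposition 4, the hypothesis of Proposition 5 holds. The transversal found has size at most $k'$, where $k'=10\rho$ in FPT time and $k'=40\rho\ln(40\rho)$ in polynomial time. By (4), the output has value at most $\rho k'$ for LC and at most $r+(\rho k')^2/2$ for CNP. The guarantees follow from $\rho=r$ and from (1), respectively.

To obtain the ratios, first use (a) to handle the case $\mathrm{opt}=0$. Otherwise, run the polynomial-time algorithm for $r=1,\dots,n^2$ and keep the best output. For LC, its value is both at most $n$ and $O(\mathrm{opt}^2\log n)$. It is thus at most their geometric mean, which is $O(\mathrm{opt}\sqrt{n\log n})$. For CNP, the bounds $n^2$ and $O(\mathrm{opt}^2\log^2n)$ give $O(\mathrm{opt}\cdot n\log n)$ in the same way. $\square$

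### A.3 Lower bounds for two cliques

**Proof of Theorem 3.** A *monotone formula* $\Phi$ is a rooted tree whose leaves carry variables and whose inner nodes are AND or OR gates, each with at least one input. Let $|\Phi|$ be its size, and let $\mu(\Phi)$ be the least number of true variables in a satisfying assignment. Define its *width* $\omega(\Phi)$ recursively. The width is $1$ at a leaf, the sum of the input widths at an AND gate, and their maximum at an OR gate.

**Claim 1** *Given $\Phi$ and an integer $W>2\omega(\Phi)$, one can construct, in time polynomial in $|\Phi|$ and $W$, a graph $G$ with $O(W|\Phi|)$ nodes and the following properties.*

*(i) For every $2$-feasible $X$, the graph $G-X$ has exactly one component $C_X$ with more than one node. From $X$ one can compute a satisfying assignment with at most $|C_X|/W$ true variables.*

*(ii) The minimum $M$ of $|C_X|$ satisfies $W\mu(\Phi)\le M<W(\mu(\Phi)+1)$.*

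*In particular, $\mathrm{opt}=M$ for LC and $\mathrm{opt}=\binom M2$ for CNP.*

*Proof.* We first represent $\Phi$ by a series-parallel network, a device also used in hardness proofs for label cut [26]. Build a multigraph $Q$ with terminals $s$ and $t$ as follows. A leaf becomes an edge carrying its variable, an AND gate becomes a parallel composition, and an OR gate becomes a series composition.

Call an edge set a *cut* if its removal separates the terminals. A set cuts a parallel composition exactly when it cuts every part, and a series composition exactly when it cuts some part. Induction on $\Phi$ gives two facts:

- The variables carried by any cut satisfy $\Phi$.
- Every satisfying assignment admits a cut of at most $\omega(\Phi)$ edges, all carrying true variables.

Subdivide every edge of $Q$ by an *edge node*, which inherits its variable, and call the original nodes *junctions*. Then add the edge $\{s,t\}$ to obtain a simple graph $J$. Without that edge, $J$ is bipartite with $s$ and $t$ on the same side. Thus, for a set $F$ of edge nodes, $J-F$ is bipartite exactly when $F$ corresponds to a cut. In particular, $J$ is not bipartite.

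The *core* of $G$ is the complement of two disjoint copies $J_1,J_2$ of $J$. For each variable $z$ of $\Phi$, add $W$ *outer nodes*. Join them, in both copies, to all junctions and to all edge nodes carrying $z$. No two outer nodes are adjacent.

Let $X$ be $2$-feasible. It induces a bipartite subgraph of each $J_i$, so a node of each copy survives. The two copies are completely joined in $G$. Hence all surviving core nodes lie in one component $C_X$, and every surviving node outside $C_X$ is isolated.

Set a variable to true if its outer nodes have a surviving core neighbor. If a junction survives, all variables are true. Otherwise, the surviving nodes of $J_1$ correspond to a cut. In either case $\Phi$ is satisfied. Suppose that $\ell$ variables are true. The set $X$ contains at most two outer nodes, while $C_X$ contains at least two core nodes. Thus $|C_X|\ge W\ell$, which proves (i) and the lower bound in (ii).

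For the upper bound, take a cut $F$ with at most $\omega(\Phi)$ edges and at most $\mu(\Phi)$ distinct variables. Let $X$ be the core without the two copies of $F$. This set is $2$-feasible, and $|C_X|\le2\omega(\Phi)+W\mu(\Phi)<W(\mu(\Phi)+1)$. $\square$

We can now prove part (a). Dinur and Safra [6] showed that, for every fixed $\delta>0$, approximating $\mu(\Phi)$ within $2^{(\log|\Phi|)^{1-\delta}}$ is NP-hard. Apply Claim 1 with $W=2\omega(\Phi)+1$, so that $n=O(|\Phi|^2)$. Since $\mu(\Phi)\le\ell$ exactly when $M\le W(\ell+1)-1$, CCP$_2$ is NP-hard for both measures.

An algorithm with ratio $\alpha$ for either measure finds $X$ with $|C_X|\le\alpha M\le2\alpha W\mu(\Phi)$. By (i), this approximates $\mu(\Phi)$ within $2\alpha$. For $\alpha=2^{(\log n)^{1-\varepsilon}}$ and large formulas, $2\alpha\le2^{(\log|\Phi|)^{1-\varepsilon/2}}$. This proves (a).

For part (b), we need formulas in which the gap in $\mu(\Phi)$ is proportional to the width. We create the gap by perfect hashing, following Marx [18] (see also [12]). To reach the exponent $2$, the number of hash functions must be *linear* in the size of the sets they separate. Families of linear size go back to Blackburn and Wild [2]. The construction below, including its Wronskian argument, is a special case of the subspace designs of Guruswami and Kopparty [11].

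**Claim 2** *Let $\kappa\ge2$ and $h,N\ge1$ be integers, and put $m=4\kappa h$. In $m^{O(m)}N^{O(1)}$ time, one can compute a set $\Sigma$ with $|\Sigma|^\kappa\le(2m)^mN$ and maps $\varphi_0,\dots,\varphi_{m-1}:\{1,\dots,N\}\to\Sigma$ such that every set of at most $2h$ elements is mapped injectively by some $\varphi_a$.*

*Proof.* Let $p_0=\max\{m,\lceil N^{1/m}\rceil\}$, and choose a prime $p$ with $p_0\le p\le2p_0$. Then $N\le p^m\le(2m)^mN$. Identify the $N$ elements with distinct polynomials in $\mathbb F_p[\xi]$ of degree less than $m$. Let $\Sigma$ consist of the polynomials of degree less than $4h$, so that $|\Sigma|^\kappa=p^m$. Define

$$\varphi_a(P)=P\bmod(\xi-a)^{4h}.$$

Take a set $S$ of between $2$ and $2h$ elements. Its linear span has dimension $d$ with $1\le d\le2h$. For a basis $P_1,\dots,P_d$ of the span, consider the Wronskian

$$\Delta=\det\big(P_j^{(i)}\big)_{0\le i<d,\ 1\le j\le d},$$

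where $P^{(i)}$ is the $i$th formal derivative. A change of basis multiplies $\Delta$ by a nonzero constant.

Choose a basis of monic polynomials with degrees $e_1<\dots<e_d$. The coefficient of $\xi^{\sum_je_j-\binom d2}$ in $\Delta$ is

$$\det\big(e_j(e_j-1)\cdots(e_j-i+1)\big)_{i,j}=\prod_{j<l}(e_l-e_j).$$

This is nonzero in $\mathbb F_p$, because $e_d<m\le p$. Thus $\Delta\ne0$, and $\deg\Delta<2hm$.

If $\varphi_a$ is not injective on $S$, the span contains a nonzero multiple of $(\xi-a)^{4h}$. Extend that polynomial to a basis. Its derivatives of order less than $d$ are all divisible by $(\xi-a)^{2h}$, and hence so is $\Delta$. If this happened at all $m$ distinct points $a=0,\dots,m-1$, we would have $\deg\Delta\ge2hm$, a contradiction. $\square$

We reduce from Multicolored Clique, which is W[1]-hard with parameter $\kappa$ [5]. The input is a graph $\Gamma$ with $N$ nodes partitioned into $V_1,\dots,V_\kappa$, where $\kappa\ge2$. The question is whether some clique meets every class.

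Compute an integer $h$, depending only on $\kappa$, such that

$$\min\{h,\gamma(h)\}\ge64\kappa^{14}. \tag{7}$$

Apply Claim 2 to the nodes of $\Gamma$. With one variable $z_{uv}$ for each edge of $\Gamma$, define

$$\Phi=\bigwedge_{a=0}^{m-1}\ \bigvee_{\sigma\in\Sigma^\kappa}\ \bigwedge_{1\le i<j\le\kappa}\ \bigvee_{\substack{\{u,v\}\in E(\Gamma),\ u\in V_i,\ v\in V_j\\ \varphi_a(u)=\sigma_i,\ \varphi_a(v)=\sigma_j}}z_{uv}. \tag{8}$$

For each $a$, omit any tuple $\sigma$ for which an innermost disjunction is empty. If no tuple remains for some $a$, then $\Gamma$ has no multicolored clique. In that case, use a conjunction of $h+1$ distinct variables as $\Phi$ instead. In both cases,

$$\omega(\Phi)\le m\binom\kappa2<2\kappa^3h.$$

**Claim 3** *If $\Gamma$ has a multicolored clique, then $\mu(\Phi)\le\binom\kappa2$. Otherwise, $\mu(\Phi)>h$.*

*Proof.* The claim is immediate for the substitute formula, so consider (8). If $v_1,\dots,v_\kappa$ form a multicolored clique, its edges satisfy the $a$th conjunct through the tuple $(\varphi_a(v_1),\dots,\varphi_a(v_\kappa))$.

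Conversely, suppose that a set $E'$ of at most $h$ edges satisfies $\Phi$. Choose $a$ such that $\varphi_a$ is injective on the endpoints of $E'$, and a tuple $\sigma$ through which the $a$th conjunct is satisfied. For each $i<j$, some edge of $E'$ joins a node of $V_i$ with image $\sigma_i$ to a node of $V_j$ with image $\sigma_j$. By injectivity, these edges use a single node in each class. Those nodes form a multicolored clique. $\square$

Apply Claim 1 with $W=4\kappa^3h$, and put $r_0=W\kappa^2=4\kappa^5h$. If $\Gamma$ has a multicolored clique, then $M<W\big(\binom\kappa2+1\big)\le r_0$. Otherwise,

$$M-1\ge Wh=\frac{r_0^2}{4\kappa^7}.$$

Set $r=r_0$ for LC and $r=r_0^2$ for CNP. If $\Gamma$ has a multicolored clique, then $\mathrm{opt}\le r$ for both measures. If it has none, then $\mathrm{opt}=M>r^2/(4\kappa^7)$ for LC, and $\mathrm{opt}=\binom M2>(Wh)^2/2=r^2/(32\kappa^{14})$ for CNP. Since $r\ge h$, inequality (7) gives, for either measure,

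$$\mathrm{opt}>\frac{r^2}{32\kappa^{14}}\ge r+\frac{r^2}{\gamma(r)}.$$

Finally, $r$ and $m$ are computable functions of $\kappa$. As $|\Sigma|^\kappa\le(2m)^mN$, the construction takes $T(\kappa)N^{O(1)}$ time for a computable function $T$. It is therefore a parameterized reduction, which proves (b). $\square$
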